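# Robust Consensus under Heterogeneous Matching Uncertainties on Undirected Graphs: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Duan and Lewis analyzed static and adaptive consensus protocols for linear agents with a common stabilizable model and different matching uncertainties, coupled over a connected undirected graph. Their main theorem concerns the adaptive protocol and uncertainties of at most affine growth. It asserts that the consensus error and the gains are uniformly ultimately bounded and converge exponentially to an explicit residual set. We give a short proof of this assertion with the same hypotheses, set and rate. One open-loop inequality removes the graph from the problem, and the rest is a scalar computation for a single agent. The same inequality covers the static protocol, a leader with bounded input, and bounded non-matching disturbances. The theorem has a second clause, which asserts convergence to a further residual set when the leakage is small. We prove that the error always returns to that set in finite time, but a two-agent example shows that the asserted convergence is false. For nonnegative initial gains we prove a replacement bound, whose rate does not depend on the leakage.

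## 1 Introduction

A consensus protocol makes a group of agents agree while each of them communicates only with its neighbors. The theory for integrators [2] has been extended to general linear dynamics [3]. There the coupling gain must exceed a threshold set by the Laplacian spectrum, and adaptive gains [4] remove the need to know this threshold. Li, Duan and Lewis [1] allowed each agent its own uncertainty in the input channel. They combined adaptive gains with a boundary layer, as in [5], and with the leakage term, or $\sigma$-modification, of [6].

This paper revisits the proofs in [1]. By the main theorem of [1] we mean the adaptive result in its Section 3.2, printed as Theorem 3 and later cited there as Theorem 2. All references are to the arXiv version. The original proof derives the closed-loop error dynamics and differentiates a Lyapunov function along them. It then treats three cases, according to whether none, all or some of the agents lie in their boundary layers, and finishes with an orthogonal change of coordinates. The three cases recur for the static protocols and in the companion paper [7]. Later work on directed graphs, such as [8], uses different protocols. We know of no shorter earlier proof of the theorem.

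Our proof deals with the graph once, before any controller is chosen. Lemma 1 bounds the derivative of the disagreement energy by a sum with one term per agent. Each protocol is then checked on one term. No error dynamics, network-wide cases or changes of state coordinates are needed. This recovers, with unchanged constants, the boundedness assertion and clause i) of all three adaptive theorems of [1]. It also recovers the three static theorems, whose estimates hold for as long as the solution exists.

Clause ii) of the adaptive theorems cannot be recovered, because it is false (Example 1). We prove instead that the error reaches the set in question in finite time from every starting time. For nonnegative initial gains we also give a residual set to which the error does converge.

The Lyapunov function of Theorem 2 belongs to the statement in [1], and the two completions of squares in our proof also appear there. The simplification comes from Lemma 1, which is a dissipation inequality in the sense of Willems [9]. Its closest precedent known to us is in the proof of Theorem 1 of Kim and De Persis [10], who treat disturbances generated by exosystems, without leakage or a boundary layer. They also start from an open-loop inequality, but keep a coupled Laplacian term and diagonalize after closing the loop. Our counterexample is an instance of bursting, a well-known effect in adaptive control [11, 12, 13].

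Section 2 fixes notation. Section 3 contains the leaderless results, including the main proof. Sections 4 and 5 add a leader and non-matching disturbances. Section 6 gives the counterexample, and Section 7 concludes.

## 2 Notation and Graph Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for the all-ones vector and $\otimes$ for the Kronecker product. Inequalities between symmetric matrices refer to the semidefinite order. If $X\ge0$ and $Y\ge0$, then $X\otimes Y\ge0$.

Let $\mathcal G$ be a connected undirected graph on $N\ge2$ nodes, with adjacency matrix $[a_{ij}]$ and Laplacian $\mathcal L$. Since $y^T\mathcal Ly=\frac12\sum_{i,j}a_{ij}(y_i-y_j)^2$, the matrix $\mathcal L$ is positive semidefinite and its kernel is spanned by $\mathbf 1$. Let $\lambda_2$ be its least positive eigenvalue and put $M=I_N-\frac1N\mathbf 1\mathbf 1^T$. Comparing eigenvalues gives

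$$
\lambda_2M\le\mathcal L,\qquad \lambda_2\mathcal L\le\mathcal L^2. \tag{1}
$$

Uncertainties are continuous in the state and measurable in time. Solutions are absolutely continuous, and differential inequalities hold almost everywhere. All estimates hold along every solution on its interval of existence; see Remarks 1 and 2.

A trajectory *converges to a set at rate $a$* if its distance from the set is $O(e^{-at})$. For constants $a,b>0$, multiplying by $e^{at}$ and integrating shows that

$$
\dot V\le-aV+b\quad\Longrightarrow\quad V(t)\le\frac ba+\Big(V(0)-\frac ba\Big)e^{-at}. \tag{2}
$$

If $V$ is a positive definite quadratic form, then $\sqrt V$ is a norm. In that case (2) gives uniform ultimate boundedness and convergence at rate $a$ to $\{V\le b/a\}$, or equivalently to $\{V<b/a\}$. This is the sense in which rates are established in [1].

## 3 Robust Leaderless Consensus

Throughout this section $\mathcal G$ is connected and undirected, and the agents are

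$$
\dot x_i=Ax_i+B[u_i+f_i(x_i,t)],\qquad i=1,\dots,N, \tag{3}
$$

with $x_i\in\mathbf R^n$ and $u_i\in\mathbf R^p$. The consensus error is $\xi=(M\otimes I_n)x$, where $x$ stacks the $x_i$.

As in [1], let $P>0$ satisfy $AP+PA^T-2BB^T<0$. Such a $P$ exists exactly when $(A,B)$ is stabilizable [3]. Put

$$
K=-B^TP^{-1},\qquad \alpha=\frac{-\lambda_{\max}(AP+PA^T-2BB^T)}{\lambda_{\max}(P)}.
$$

Then $AP+PA^T+\alpha P\le2BB^T$. Multiplying by $P^{-1}$ on both sides gives

$$
P^{-1}A+A^TP^{-1}+\alpha P^{-1}\le2K^TK. \tag{4}
$$

Agent $i$ measures $z_i=K\sum_ja_{ij}(x_i-x_j)$, so that $z=(\mathcal L\otimes K)x$. By (1), the disagreement energy satisfies

$$
W:=\tfrac12x^T(\mathcal L\otimes P^{-1})x=\tfrac12\xi^T(\mathcal L\otimes P^{-1})\xi\ge\frac{\lambda_2\|\xi\|^2}{2\lambda_{\max}(P)}. \tag{5}
$$

**Lemma 1.** For arbitrary inputs $u_i$, the solutions of (3) satisfy

$$
\dot W+\alpha W\le\sum_{i=1}^N\Big[\frac{\|z_i\|^2}{\lambda_2}-z_i^Tf_i-z_i^Tu_i\Big]. \tag{6}
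$$

**Proof.** Since $P^{-1}B=-K^T$,

$$
\dot W+\alpha W=\tfrac12x^T\big[\mathcal L\otimes(P^{-1}A+A^TP^{-1}+\alpha P^{-1})\big]x-\sum_iz_i^T(u_i+f_i).
$$

By (4), the first term on the right is at most $x^T(\mathcal L\otimes K^TK)x$. By (1), this is at most $\lambda_2^{-1}x^T(\mathcal L^2\otimes K^TK)x=\|z\|^2/\lambda_2$. ∎

In (6) the graph acts on agent $i$ like one more matching uncertainty, namely $-z_i/\lambda_2$.

### 3.1 The Static Protocol

**Assumption 1.** $\|f_i(x_i,t)\|\le\rho_i(x_i,t)$ for continuous functions $\rho_i$.

For $\kappa>0$, the static protocol of [1] is

$$
u_i=cz_i+\rho_i\,g_{\rho_i}(z_i),\qquad
g_\rho(w)=\begin{cases}w/\|w\|,&\rho\|w\|>\kappa,\\ w/\kappa,&\rho\|w\|\le\kappa.\end{cases} \tag{7}
$$

**Theorem 1** (Theorem 1 of [1]). Let Assumption 1 hold and let $c\ge1/\lambda_2$. Under (7), the error $\xi$ is uniformly ultimately bounded and converges at rate $\alpha$ to

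$$
\mathcal D_1=\Big\{\xi:\|\xi\|^2\le\frac{2\lambda_{\max}(P)N\kappa}{\alpha\lambda_2}\Big\}.
$$

**Proof.** For $\rho\ge0$, the number $\rho\,w^Tg_\rho(w)$ is nonnegative, and it equals $\rho\|w\|$ whenever $\rho\|w\|>\kappa$. Hence

$$
\rho\,w^Tg_\rho(w)\ge\rho\|w\|-\kappa. \tag{8}
$$

Each bracket in (6) is therefore at most $\kappa$. So $\dot W\le-\alpha W+N\kappa$, and (2) and (5) finish the proof. ∎

**Remark 1.** The two branches of $g_\rho$ need not agree where they meet. The bound on each bracket is affine in $u_i$ and continuous in the state, so it also holds for Filippov solutions. With $w/\|w\|$ (and $0$ at $w=0$) in place of $g_\rho$, inequality (8) holds with $\kappa=0$, which gives Corollary 1 of [1]. Assumption 1 does not ensure global existence, here or in [1]: scalar agents with $A=0$, $B=1$, $f_i=x_i^2$ and equal positive initial states escape together in finite time.

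### 3.2 The Adaptive Protocol

**Assumption 2.** $\|f_i(x_i,t)\|\le d_i+e_i\|x_i\|$ for positive constants $d_i,e_i$, which the agents need not know.

Put $h_i=\bar d_i+\bar e_i\|x_i\|$. The adaptive protocol of [1], with its choice $\Gamma=K^TK$ inserted and the two branches of its nonlinearity merged, is

$$
\begin{aligned}
u_i&=\bar d_iz_i+r_i,\qquad r_i=\frac{h_i^2z_i}{\max\{\kappa,\,h_i\|z_i\|\}},\\
\dot{\bar d}_i&=\tau_i\big(\|z_i\|^2+\|z_i\|-\varphi_i\bar d_i\big),\\
\dot{\bar e}_i&=\epsilon_i\big(\|z_i\|\|x_i\|-\psi_i\bar e_i\big).
\end{aligned} \tag{9}
$$

The constants $\kappa,\tau_i,\epsilon_i,\varphi_i,\psi_i$ are positive. Fix any $\beta\ge\max\{d_1,\dots,d_N,1/\lambda_2\}$.

All $2N$ gains obey a law of the form $\dot\theta_k=\eta_k(s_k-\mu_k\theta_k)$. The table lists their data and assigns each a target $\theta_k^*$.

| $k$ | gain $\theta_k$ | target $\theta_k^*$ | rate $\eta_k$ | leakage $\mu_k$ | signal $s_k$ |
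|---|---|---|---|---|---|
| $i$ | $\bar d_i$ | $\beta$ | $\tau_i$ | $\varphi_i$ | $\Vert z_i\Vert^2+\Vert z_i\Vert$ |
| $N+i$ | $\bar e_i$ | $e_i$ | $\epsilon_i$ | $\psi_i$ | $\Vert z_i\Vert\,\Vert x_i\Vert$ |

With $\tilde\theta_k=\theta_k-\theta_k^*$, the quantities in the main theorem of [1] are

$$
V=W+\sum_k\frac{\tilde\theta_k^2}{2\eta_k},\qquad
C=\frac12\sum_{i=1}^N(\beta^2\varphi_i+e_i^2\psi_i)+\frac{N\kappa}4,
$$

$$
\delta=\min\{\alpha,\min_k\eta_k\mu_k\},\qquad \varrho=\max_k\eta_k\mu_k.
$$

**Theorem 2.** Let Assumption 2 hold. Under (9), the following hold for all initial states and gains.

i) The error $\xi$ and the gains are uniformly ultimately bounded, and $(\xi,\tilde\theta)$ converges at rate $\delta$ to $\mathcal D_2=\{V<C/\delta\}$.

ii) Suppose $\varrho<\alpha$ and let $t_0\ge0$. Then $\xi$ belongs to

$$
\mathcal D_3=\Big\{\xi:\|\xi\|^2\le\frac{2\lambda_{\max}(P)\,C}{\lambda_2(\alpha-\varrho)}\Big\}
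$$

at some time in $[t_0,t_1]$, where $t_1=t_0+\delta^{-1}\ln\max\{1,(\alpha-\varrho)V(t_0)/C\}$.

**Proof.** Put $m=h_i\|z_i\|$. Then $z_i^Tr_i$ equals $m$ or $m^2/\kappa$. Both are at least $m-\kappa/4$, the latter because $(m-\kappa/2)^2\ge0$. This and Assumption 2 give, respectively,

$$
z_i^Tu_i\ge\bar d_is_i+\bar e_is_{N+i}-\frac\kappa4,\qquad
\frac{\|z_i\|^2}{\lambda_2}-z_i^Tf_i\le\beta s_i+e_is_{N+i}.
$$

So Lemma 1 yields

$$
\dot W+\alpha W\le-\sum_k\tilde\theta_ks_k+\frac{N\kappa}4. \tag{10}
$$

Since $2\tilde\theta_k\theta_k=\tilde\theta_k^2+\theta_k^2-\theta_k^{*2}$, each gain satisfies

$$
\frac d{dt}\frac{\tilde\theta_k^2}{2\eta_k}=\tilde\theta_ks_k-\mu_k\tilde\theta_k\theta_k\le\tilde\theta_ks_k-\frac{\mu_k}2\big(\tilde\theta_k^2-\theta_k^{*2}\big).
$$

Adding these inequalities to (10) cancels the signals $s_k$:

$$
\dot V\le-\alpha W-\frac12\sum_k\mu_k\tilde\theta_k^2+C\le-\delta V+C. \tag{11}
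$$

Now i) follows from (2) and (5).

For ii), suppose that $\xi\notin\mathcal D_3$ throughout $[t_0,t_1]$. By (5), $C<(\alpha-\varrho)W$ on this interval. Since $\delta\le\varrho$, the first inequality in (11) gives $\dot V\le-\delta V$. Thus $V(t_1)\le C/(\alpha-\varrho)<W(t_1)$, which contradicts $W\le V$. ∎

**Remark 2.** Solutions under (9) exist for all $t\ge0$, a point left implicit in [1]. On a bounded interval of existence, (11) bounds $z$ and the gains. The update laws then show that each $s_k$ is integrable there. Since

$$
\|r_i\|\le h_i^2\|z_i\|/\kappa\le\mathrm{const}\cdot(s_i+s_{N+i})(1+\|x_i\|),
$$

we have $\|\dot x\|\le q(t)(1+\|x\|)$ with $q$ integrable. Grönwall's inequality excludes finite escape.

**Remark 3.** Part i) is exactly the boundedness assertion and clause i) of the main theorem of [1]. Clause ii) there claims more than our part ii), namely that $\xi$ *converges* to $\mathcal D_3$ at rate $\varrho$. The argument offered is that $V$ decreases while $\xi\notin\mathcal D_3$. However, $\mathcal D_3$ is not a sublevel set of $V$. While $\xi$ lies inside it, the gains can leak away, and a later disturbance can push $\xi$ out again. Example 1 shows that this can recur forever.

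A valid substitute for that clause also follows from (10), if we penalize a gain only when it is below its target.

**Theorem 3.** Let Assumption 2 hold and let all initial gains be nonnegative. Under (9),

$$
W(t)\le W(0)e^{-\alpha t}+R,\qquad R=\frac12\sum_kw_k\theta_k^{*2}+\frac{N\kappa}{4\alpha},
$$

where $w_k=\max\{1/\eta_k,\ \mu_k/\alpha\}$. In particular, $\xi$ converges at rate $\alpha$ to $\{\|\xi\|^2\le2\lambda_{\max}(P)R/\lambda_2\}$.

**Proof.** The gains stay nonnegative because $s_k\ge0$. Hence $b_k=\max\{\theta_k^*-\theta_k,0\}$ lies in $[0,\theta_k^*]$. Put $U=W+\sum_kb_k^2/(2\eta_k)$. The $k$-th summand is a $C^1$ function of $\theta_k$, and its time derivative is $-b_k(s_k-\mu_k\theta_k)$. Since $-\tilde\theta_ks_k\le b_ks_k$, inequality (10) gives

$$
\dot U+\alpha U\le\sum_k\Big(\mu_k\theta_kb_k+\frac{\alpha b_k^2}{2\eta_k}\Big)+\frac{N\kappa}4
\le\frac\alpha2\sum_kw_k(2\theta_kb_k+b_k^2)+\frac{N\kappa}4.
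$$

The number $2\theta_kb_k+b_k^2$ equals $0$ or $\theta_k^{*2}-\theta_k^2$, so the right side is at most $\alpha R$. Apply (2), using $W\le U$ and $U(0)\le W(0)+R$, and then (5). ∎

**Remark 4.** When $\varrho<\alpha$, as in clause ii) of [1], we have $w_k=1/\eta_k$. The set in Theorem 3 is then

$$
\|\xi\|^2\le\frac{\lambda_{\max}(P)}{\lambda_2}\Big[\sum_{i=1}^N\Big(\frac{\beta^2}{\tau_i}+\frac{e_i^2}{\epsilon_i}\Big)+\frac{N\kappa}{2\alpha}\Big]. \tag{12}
$$

If also $\delta+\varrho\ge\alpha$, then $1/\eta_k\le\mu_k/(\alpha-\varrho)$, so this set lies in $\mathcal D_3$. In that range the original clause is true for nonnegative initial gains.

That fast adaptation reduces peak errors is a familiar principle [14]. Estimates involving only the positive part of a gain deficit also occur in deadzone-based adaptive control; see [15] and its references.

## 4 Robust Leader-Follower Consensus with a Bounded Leader Input

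Add a leader $\dot x_0=Ax_0+Bu_0$ that receives no information from the followers (3).

**Assumption 3.** $\|u_0\|\le\gamma$, the graph among the followers is undirected, and every follower can be reached from the leader.

Put $\zeta_i=x_i-x_0$ and $z_i=K\sum_{j=0}^Na_{ij}(x_i-x_j)$. Let $\mathcal L_1$ be the Laplacian of the follower graph plus $\operatorname{diag}(a_{10},\dots,a_{N0})$.

**Theorem 4.** Let Assumption 3 hold, and replace $(\xi,\mathcal L,\lambda_2)$ by $(\zeta,\mathcal L_1,\lambda_{\min}(\mathcal L_1))$, so that $W=\frac12\zeta^T(\mathcal L_1\otimes P^{-1})\zeta$.

a) Under Assumption 1, the conclusion of Theorem 1 holds for the protocol

$$
u_i=c_1z_i+(c_2+\rho_i)\,g_{\gamma+\rho_i}(z_i),\qquad c_1\ge1/\lambda_{\min}(\mathcal L_1),\quad c_2\ge\gamma.
$$

b) Under Assumption 2, Theorem 2 holds for (9) with $\beta\ge\max_i\{d_i+\gamma,\ 1/\lambda_{\min}(\mathcal L_1)\}$. So does Theorem 3, for nonnegative initial gains.

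**Proof.** The form $y^T\mathcal L_1y=\frac12\sum_{i,j\ge1}a_{ij}(y_i-y_j)^2+\sum_ia_{i0}y_i^2$ vanishes only at $y=0$, by reachability. So (1) holds with $I_N$ in place of $M$. Moreover,

$$
z=(\mathcal L_1\otimes K)\zeta,\qquad \dot\zeta_i=A\zeta_i+B(u_i+f_i-u_0).
$$

Lemma 1 therefore applies to $\zeta$, with $f_i-u_0$ in place of $f_i$.

In a), $\|f_i-u_0\|\le\gamma+\rho_i$. Since $c_2\ge\gamma$ and $z_i^Tg_{\gamma+\rho_i}(z_i)\ge0$, inequality (8) again bounds each bracket by $\kappa$.

In b), $\|f_i-u_0\|\le\beta+e_i\|x_i\|$. So (10) holds, and the steps after it are unchanged. ∎

This gives the residual sets $\mathcal D_4$ and $\mathcal D_5$ of [1], with their rates.

## 5 Bounded Non-matching Disturbances

Return to the leaderless network on a connected undirected graph, and add a term $\omega_i(t)$ to the right side of (3).

**Assumption 4.** $\|\omega_i\|\le\upsilon_i$ for positive constants $\upsilon_i$.

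Following [1], suppose that $\nu>1$ and $Q>0$ satisfy $AQ+QA^T+\nu Q-2BB^T<0$. Take $K=-B^TQ^{-1}$ and put

$$
\Delta=\frac{\lambda_{\max}(\mathcal L)}{2\lambda_{\min}(Q)}\sum_{i=1}^N\upsilon_i^2.
$$

**Theorem 5.** Let Assumption 4 hold. Theorems 1–3 remain true under their respective hypotheses after the following substitutions. Replace $(P,\alpha)$ by $(Q,\nu-1)$ throughout. Then replace $N\kappa$ by $N\kappa+\Delta$ in Theorem 1, $C$ by $C+\Delta$ in Theorem 2, and $R$ by $R+\Delta/(\nu-1)$ in Theorem 3.

**Proof.** Inequality (4) holds with $(Q,\nu)$ in place of $(P,\alpha)$. In the proof of Lemma 1, the disturbance contributes the extra term

$$
x^T(\mathcal L\otimes Q^{-1})\omega\le W+\tfrac12\omega^T(\mathcal L\otimes Q^{-1})\omega\le W+\Delta.
$$

Thus (6) holds with $\alpha=\nu-1$ and with $\Delta$ added to its right side. This constant is carried unchanged through the three proofs. ∎

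This gives the residual sets $\mathcal D_7$ and $\mathcal D_8$ of [1], with their rates.

## 6 A Counterexample

**Example 1.** Take two scalar agents joined by an edge, with $A=-1$ and $B=P=1$. Then $K=-1$, $\alpha=4$ and $\lambda_2=2$.

Let $t_j=4^j$ for $j\ge1$. Choose a continuous $f:[0,\infty)\to[0,1]$ that equals $1$ on each $[t_j,t_j+1]$ and vanishes outside the intervals $[t_j-1/j,\ t_j+2]$. Put $f_1=f(t)$ and $f_2=-f(t)$. Assumption 2 holds with $d_i=e_i=1$, and we may take $\beta=1$.

Apply (9) with zero initial states and gains, and with

$$
\tau_i=\epsilon_i=\tau\ge1,\qquad \varphi_i=\psi_i=\varphi.
$$

We claim that, for all $\varphi>0$ and $\kappa>0$,

$$
\limsup_{t\to\infty}\|\xi(t)\|^2\ge\frac1{32\tau}. \tag{13}
$$

**Proof.** The closed loop is locally Lipschitz in the state, so its solution is unique, and it is global by Remark 2. By symmetry, $x_1=-x_2=y$ and the two agents have the same gains $\bar d,\bar e\ge0$. Thus $\|\xi\|^2=2y^2$, $z_1=-2y$, and

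$$
\begin{aligned}
\dot y&=f-y-2\bar dy+r_1,\\
\dot{\bar d}&=\tau(4y^2+2|y|-\varphi\bar d),\\
\dot{\bar e}&=\tau(2y^2-\varphi\bar e),
\end{aligned} \tag{14}
$$

where $yr_1\le0$ and $|r_1|\le\bar d+\bar e|y|$.

*The loop returns to rest between pulses.* From (14), $\frac d{dt}|y|\le f-|y|$. Writing $*$ for convolution on $[0,\infty)$, we get $|y|\le e^{-t}*f\le1$. Each gain is then at most $6\tau e^{-\tau\varphi t}*|y|$. Hence $|y|$, $\bar d$ and $\bar e$ are all bounded by $G*f$ for one integrable function $G\ge0$. For $j\ge2$,

$$
(G*f)(t_j)\le\int_0^{1/j}G+\int_{t_j-t_{j-1}-2}^{\infty}G.
$$

The right side tends to zero, and so do $y(t_j)$, $\bar d(t_j)$ and $\bar e(t_j)$.

*Every late pulse causes a burst.* Put $T=\tau^{-1/2}\le1$, and suppose that $|y|\le T/8$ throughout $[t_j,t_j+T]$. On this interval each gain grows by at most

$$
\tau T\Big(\frac{T^2}{16}+\frac T4\Big)\le\frac5{16}.
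$$

For large $j$, both gains therefore stay below $1/3$. Then

$$
\dot y\ge1-|y|-2\bar d|y|-\bar d-\bar e|y|\ge1-\frac18-\frac1{12}-\frac13-\frac1{24}=\frac5{12}.
$$

So $y$ increases by more than $T/4$, which is impossible inside $[-T/8,T/8]$. Thus $|y|>T/8$ at some point of every late pulse, and (13) follows. ∎

In this example $\varrho=\tau\varphi$. For $\tau\varphi<4$,

$$
\mathcal D_3=\Big\{\xi:\|\xi\|^2\le\frac{4\varphi+\kappa}{2(4-\tau\varphi)}\Big\}.
$$

With $\tau=1$ and $\varphi=\kappa=0.01$, this bound is below $0.007$, whereas (13) gives $\limsup\|\xi\|^2>0.031$. So $\xi$ does not converge to $\mathcal D_3$, and clause ii) of the main theorem of [1] is false. It fails for every $\tau\ge1$ once $\varphi$ and $\kappa$ are small enough. All products $\eta_k\mu_k$ are equal here, so defining $\varrho$ as a minimum would not repair it.

For $\tau\varphi<4$, the bound (12) gives $\limsup\|\xi\|^2\le2/\tau+\kappa/8$. Comparison with (13) shows that its order $1/\tau$ cannot be improved in general.

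**Remark 5.** The example also refutes clause ii) of Theorems 4 and 6 of [1]. For the former, take one follower with uncertainty $f(t)$, a leader at rest at the origin, and $P=1/2$. The closed loop is again (14), with $\zeta=y$. For the latter, keep the two agents and take $Q=1$, $\nu=2$ and $\omega=0$. The claimed residual sets shrink to the origin as $\varphi$, $\kappa$ and the $\upsilon_i$ tend to zero, while $\limsup|y|\ge1/(8\sqrt\tau)$.

## 7 Conclusion

On undirected graphs, inequality (6) reduces the analysis of the protocols of Li, Duan and Lewis to a computation for one agent. It yields their static estimates, and the boundedness assertion and first residual set of each adaptive theorem, with the original constants. The error returns to their second residual set in finite time but need not converge to it. For nonnegative initial gains, Theorem 3 supplies a replacement. Lemma 1 uses the symmetry of the Laplacian, and we have not obtained a comparable reduction for directed graphs.
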